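# Continuous Token Merging with Near-Optimal Spectrum Preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

Token merging shortens the sequences that a Transformer processes. Rules based on matching or clustering can jump under arbitrarily small changes of the input. Soft rules vary continuously, but it has been unclear whether they can be as accurate. We show that they can, and we determine the number of tokens required up to polylogarithmic factors.

For $N$ unit-norm tokens in $\mathbb R^d$, we construct a continuous, permutation-invariant merging rule that keeps $O(kd(\log N/\varepsilon)^{11})$ tokens. On every input, its spectral distance from the original token graph is at most $1+\varepsilon$ times that of the best partition into $k$ groups. No cluster assumption is needed. With $k\cdot\mathrm{poly}(d,\log N)$ tokens, the factor becomes $1$.

With the first budget, the construction also gives one continuous clustering that is within $1+\varepsilon$ of optimal $k$-median, $k$-means and $k$-center simultaneously. Conversely, for $d\ge4$ and sufficiently large $k$, a continuous rule with any fixed approximation ratio needs $\Omega(\min\{N,kd\})$ tokens. The results are worst-case and asymptotic, and the construction is not proposed as a practical layer.

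## 1 Introduction

The cost of self-attention grows quadratically with the number of tokens. Token merging lowers this cost by averaging similar tokens and recording how many patches each average represents [1]. PiToMe, introduced by Tran et al. [2], uses an energy score to decide which tokens may be merged. Its authors measure fidelity by the change in the normalized Laplacian spectrum of the token graph. Their guarantee assumes separated clusters whose internal cosine similarities tend to one.

That work also raises the issue of stability. It criticizes bipartite matching for depending on an arbitrary split of the tokens, and it lists a differentiable choice of the reduction rate as future work. Sorting by energy still involves discrete decisions, so the output can jump. Soft pooling layers [3–6] remove the jumps, but they are not guaranteed to compete with the best hard partition. This leads to our question:

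> Can a merging rule depend continuously on its input and always preserve the spectrum as well as the best hard merging into $k$ tokens? How many tokens must it keep?

Smoothing an optimal hard rule does not answer this. An input may have exponentially many nearly optimal partitions, and blending them keeps the tokens of all of them. Softening a greedy algorithm has the same defect, because many candidates may lie near its acceptance threshold.

We resolve the difficulty by visiting a fixed dictionary of candidate regions in random batches of doubling size, raising the threshold slightly after each batch. The candidates that remain attractive are approximately described by about $k$ sampled tokens. There are few such descriptions, so one choice of batches limits the number of accepted candidates on all inputs at once. Our contributions are as follows.

- **Continuous clustering with ratio $1+\varepsilon$.** With $O(kd(\log N/\varepsilon)^{11})$ centers, a single continuous rule competes with the best $k$ centers for every $\ell_p$ objective, $1\le p\le\infty$ (Theorem 1).
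- **Spectrum preservation on every input.** For unit-norm tokens, the same budget gives spectral distance within $1+\varepsilon$ of the best $k$-partition. A budget of $k\cdot\mathrm{poly}(d,\log N)$ loses nothing against that partition (Theorem 2).
- **Near-optimality of the budget.** For $d\ge4$ and large enough $k$, a Borsuk–Ulam argument shows that a constant ratio requires $\Omega(\min\{N,kd\})$ tokens (Theorem 3).

## 2 Related Work

**Token Merging.** ToMe [1] and PiToMe [2] use bipartite matching, while Token Pooling [7] uses clustering. StructSAM [8] carries the spectral analysis of [2] over to segmentation. Yang [9] studies the instability of pairwise merging scores. TokenLearner [3], PatchMerger [4], Perceiver [5] and LapMerge [6] are differentiable reducers. We know of no earlier continuous rule that attains a constant worst-case ratio with a budget nearly linear in $kd$.

**Graph Coarsening.** The spectral distance comes from Jin, Loukas and JaJa [10]. Its reduction to weighted $k$-means in Lemma 1 is an explicit instance of the correspondence between graph objectives and kernel $k$-means [11, 12].

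**Continuity and Topology.** Kovalev [13] constructs Lipschitz retractions between spaces of finite sets, and Akofor and Kovalev [14] show that their constants must grow. Dym, Lawrence and Siegel [15] prove that continuous canonicalization is often impossible, and they restore continuity using weighted frames. Our weighted outputs and our lower bound are in the same spirit.

**Sampling Tools.** Bounding the candidates that survive a random prefix is the idea behind $\varepsilon$-nets [16], Clarkson's algorithm [17] and parallel greedy algorithms [18]. Describing a mixture by a few samples is Maurey's empirical method [19]. Our recovery of a center from a mostly undistorted projection follows the robust extension argument of Makarychev, Makarychev and Razenshteyn [20]. We combine these tools with rising soft thresholds to obtain a rule that is both continuous and sparse on every input.

## 3 Methodology

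### 3.1 Token Merging Formulation

An input consists of $N\ge2$ tokens $x_i\in\mathbb R^d$ with weights $w_i\ge1/(2N)$ summing to one. The main case is $w_i=1/N$, and the extra freedom is needed in Section 3.3.

A *rule* returns centers $y_a$ and an assignment $\pi_{ia}\ge0$ with $\sum_a\pi_{ia}=1$. It has *budget* $n$ if at most $n$ columns of $\pi$ are nonzero on each input. Its output is the weighted token set

$$\sum_a m_a\delta_{y_a},\qquad m_a=\sum_iw_i\pi_{ia}.$$

This measure is what proportional attention [1] sees. We use three further terms.

- The rule is *continuous* if its output is weakly continuous in the input. In particular, a token may enter or leave the output as its size passes through zero.
- The rule is *permutation-invariant* if its output does not depend on the order of the input.
- The rule is a *merging rule* if each $y_a$ equals the average $\sum_iw_i\pi_{ia}x_i/m_a$.

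For $1\le p<\infty$, define

$$\mathrm{cost}_p=\Big(\sum_{i,a}w_i\pi_{ia}\|x_i-y_a\|^p\Big)^{1/p},\qquad 
\mathrm{opt}_{k,p}=\min_{|S|\le k}\Big(\sum_iw_i\,\mathrm{dist}(x_i,S)^p\Big)^{1/p}.$$

For $p=\infty$, take the largest distance that has positive weight.

Throughout, $c$ and $C$ denote absolute positive constants, $\log$ has base two, and $[t]_0^1=\min\{1,\max\{0,t\}\}$. A measure $\nu$ on the tokens is a nonnegative vector in $\mathbb R^N$, and $|\nu|$ is its total mass.

### 3.2 Energy-based Peeling

Assume here that $k,d\le N$ and $1/N\le\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$. Put

$$\Lambda=\frac{\log N}{\varepsilon},\qquad \tau=\frac{\varepsilon}{2k}.$$

The basic operation is a *pass*. It receives tokens in $[0,40N^4]^d$ and a probability measure $\mu$ on them. It removes groups of radius about one until every unit ball has little mass left.

**Dictionary Construction.** Lemma 2 provides linear maps $P_1,\dots,P_J:\mathbb R^d\to\mathbb R^m$, with $m=O(\varepsilon^{-2}\log N)$, such that any $N+1$ points are embedded almost isometrically by one of them. Let $\mathcal Z$ be a maximal $\varepsilon$-separated subset of the origin-centered ball of radius $80dN^4$ in $\mathbb R^m$. A *slot* is an element of $A=\{1,\dots,J\}\times\mathcal Z$. Set

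$$L=\lceil\log|A|\rceil=O(\Lambda^2),\qquad \eta=\frac1{3L}.$$

Lemma 5 splits $A$ into batches $A_1,\dots,A_L$. All these choices are independent of the input.

**Token Scores.** For a slot $a=(j,q)$, define

$$\kappa_j(x,x')=\Big[\frac{(1-\varepsilon)\|x-x'\|-\|P_j(x-x')\|}{\varepsilon}\Big]_0^1,\qquad h_j(x)=\int\kappa_j(x,x')\,d\mu(x'),$$

$$s_a(x)=\Big[\min\Big\{\frac{1+3\varepsilon-\|P_jx-q\|}{\varepsilon},\ 1-\frac{h_j(x)}{\varepsilon\tau}\Big\}\Big]_0^1. \tag{1}$$

A token scores highly if it projects near $q$ and few of its distances are contracted by $P_j$. The scores stay fixed during the pass.

**Rising Thresholds.** Batch $b$ uses the ramp $\varphi_b(u)=[u/\eta-(3b-1)]_0^1$, which rises from zero at $(3b-1)\eta$ to one at $3b\eta$. Let $r=1+C_0\varepsilon$, with $C_0$ from Lemma 3.

> **Algorithm 1 (one pass).** Start with $\nu=\mu$. For $b=1,\dots,L$, process the slots $a\in A_b$ one at a time in a fixed order.
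>
> 1. Put $\nu'=\varphi_b(s_a)\,\nu$, and call $|\nu'|$ the *energy* of the slot. Compute the gate $\gamma=\varphi_b(|\nu'|/\tau-1)$. If $\gamma=0$, set $\mu_a=0$ and go to the next slot.
> 2. Let $y_a$ minimize
> $$\Phi(y)=\max\Big\{\frac1\tau\int\|x-y\|^2d\lambda(x):\ 0\le\lambda\le\nu',\ |\lambda|=\tau\Big\}.$$
> 3. Form the group $\mu_a=\gamma\,\big[1-(\|x-y_a\|-r)/\varepsilon\big]_0^1\,\nu'$, and replace $\nu$ by $\nu-\mu_a$.

**The Full Rule.** If the input has at most $k$ distinct tokens, merge equal tokens and stop. Otherwise proceed as follows.

1. *Normalize.* Let $g>0$ be the least number such that joining tokens at distance at most $g$ leaves at most $k$ components. Rescale so that $g=1/N$.

2. *Shorten gaps.* For each coordinate $e$, let $x'_{ie}$ be the length of
$$(-\infty,x_{ie}]\cap\bigcup_{l}[x_{le},x_{le}+10].$$
Then $x'_i\in[0,10N]^d$.

3. *Peel.* Let $t_\ell=(1+\varepsilon)^\ell\varepsilon/(4N^2)$, and let $\ell^*$ be the first index with $t_{\ell^*}\ge1$. Put $\theta=\varepsilon/(2N(\ell^*+1))$. Start with the residual $\omega=w$. For $\ell=0,\dots,\ell^*$:
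   - Run $\lceil\log(1/\theta)\rceil$ passes on the tokens $x_i'/t_\ell$. Each pass uses $\mu=\omega/|\omega|$, and its groups are multiplied by $|\omega|$ and subtracted from $\omega$. Do nothing if $\omega=0$.
   - Replace every $\omega_i$ by $(\omega_i-\theta)_+$.

4. *Assign.* Give each slot of each pass its own column. Using the groups of step 3, set $\pi_{ia}=\mu_a(i)/\sum_{a'}\mu_{a'}(i)$. Carry the centers back to the original coordinates, as described in Appendix B.4.

A final smoothing of $\pi$ gives our first result.

**Theorem 1 (Continuous Near-Optimal Clustering).** *For all $N\ge2$, $d,k\ge1$ and $0<\varepsilon\le1$, there is a continuous, permutation-invariant rule with budget*

$$n\le C\,kd\,(\log N/\varepsilon)^{11}$$

*such that every input with weights at least $1/(2N)$ satisfies*

$$\mathrm{cost}_p\le(1+\varepsilon)\,\mathrm{opt}_{k,p}\qquad\text{for all }1\le p\le\infty.$$

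*The assignment $\pi$ is $C^\infty$ on the inputs with more than $k$ distinct tokens.*

### 3.3 Connection to Graph Coarsening with Spectral Preservation

Now let the tokens have unit norm and equal weights. As in [2], their graph has edge weights $W_{il}=1-\langle x_i,x_l\rangle$. Spectral statements refer to inputs whose tokens are not all equal, since otherwise the graph has no edges.

**Definition 1 (Graph Coarsening).** The coarse graph of an assignment $\pi$ has weight matrix $W_c=\pi^\top W\pi$, after zero columns of $\pi$ are deleted.

**Definition 2 (Spectral Distance).** Pad the normalized Laplacian spectra of $W$ and $W_c$ with ones to a common length, and sort them. Their $\ell_1$ distance is $\mathrm{SD}(\pi)$. Let $\mathrm{SD}_k$ be its minimum over partitions into at most $k$ groups.

For a partition, the padded coarse spectrum is the spectrum of the lifted graph [10]. Definition 2 therefore extends the distance used in [2] to soft assignments.

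**Lemma 1 (Spectral Distance as a Merging Error).** *Let $\bar x$ be the mean token, $V=1-\|\bar x\|^2$ and $\delta_i=1-\langle x_i,\bar x\rangle$. Define*

$$\tilde w_i=\frac{\delta_i}{NV},\qquad z_i=\frac{(VI+\bar x\bar x^\top)^{1/2}(x_i-\bar x)}{\delta_i}.$$

*Then $\tilde w_i\ge1/(2N)$ and $\sum_i\tilde w_i=1$. For every assignment,*

$$\mathrm{SD}(\pi)=\sum_a\min_{y}\sum_i\tilde w_i\pi_{ia}\|z_i-y\|^2. \tag{2}$$

*Moreover, the ordinary merging error $E(\pi)=\frac1N\sum_a\min_y\sum_i\pi_{ia}\|x_i-y\|^2$ satisfies*

$$\tfrac12E(\pi)\le\mathrm{SD}(\pi)\le\frac{E(\pi)}{1-\|\bar x\|}. \tag{3}$$

**Theorem 2 (Continuous Spectrum Preservation).** *For all $N\ge2$, $d,k\ge1$ and $0<\varepsilon\le1$, there are continuous, permutation-invariant merging rules on $N$ unit-norm tokens with the following guarantees on every input:*

1. *$\mathrm{SD}(\pi)\le(1+\varepsilon)\mathrm{SD}_k$, with budget $C\,kd(\log N/\varepsilon)^{11}$;*
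2. *$\mathrm{SD}(\pi)\le\mathrm{SD}_k$, with budget $C\,kd^{12}\log^{22}N$.*

The product $kd$ cannot be avoided, even by rules that use the order of the tokens and unlimited computation.

**Theorem 3 (Necessary Budget).** *Let $d\ge4$, $\alpha\ge1$ and $k\ge C\alpha$. Consider a continuous rule with budget $n$ on $N$ unit-norm tokens of equal weight. Suppose that one of the following holds:*

- *for some $p$, it always satisfies $\mathrm{cost}_p^2\le\alpha\,\mathrm{opt}_{k,p}^2$;*
- *it is a merging rule and always satisfies $\mathrm{SD}(\pi)\le\alpha\,\mathrm{SD}_k$.*

*Then $n\ge c\min\{N,kd/\alpha\}$.*

Keeping all $N$ tokens is always possible. Hence, for fixed $\varepsilon$, $d\ge4$ and $k$ above an absolute constant, the optimal budget is $\min\{N,kd\}$ up to a power of $\log N$.

## 4 Conclusion

Continuous merging can preserve the token spectrum as well as optimal hard merging, up to a factor $1+\varepsilon$, without assumptions on how the tokens cluster. Up to logarithms, the price is a factor $d$ in the number of tokens, capped by $N$.

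**Limitations and Future Works.** The logarithmic factor is too large for the upper bound to yield compression at current sequence lengths, and we report no experiments. We give no useful bound on the derivatives of the rule. The lower bound concerns worst-case geometric fidelity, so it does not limit the task accuracy of a retrained model. We leave open whether the dependence on $N$ can be removed, and whether ratio exactly one is possible with nearly $kd$ tokens.

# Supplement

## A Complexity Analysis

The table of batch labels has $\exp(O(\Lambda^2))$ entries. A slot $(j,q)$ does nothing unless $q$ lies within distance two of a projected token. A pass therefore needs to inspect at most $JN(5/\varepsilon)^m$ slots, which is polynomial in $N$ for fixed $\varepsilon$. Each slot with a positive gate requires one convex minimization. These counts concern the continuous rule before the final smoothing.

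## B Proof of Theorem 1

### B.1 Sketch of Proof

Proposition 1 describes what a pass achieves. Proposition 2, the main step, bounds the number of groups it creates. Proposition 3 combines the passes into a bound on the whole distribution of assignment distances.

**Proposition 1.** *In Algorithm 1, each $\mu_a$ is continuous in the tokens and in $\mu$. Where $\mu_a\ne0$, the center $y_a$ is continuous and $\mu_a$ is supported within distance $r+\varepsilon$ of it. At the end, every closed unit ball has residual mass at most $2\tau$.*

**Proposition 2.** *On every input, a pass creates at most $Cd\Lambda^9/\tau$ nonzero groups.*

**Proposition 3.** *On inputs with more than $k$ distinct tokens, the assignment of the full rule is continuous, and so is each center where its column is nonzero. In the normalized scale, put*

$$\mathrm{out}(t)=\min_{|S|\le k}w\{i:\mathrm{dist}(x_i,S)>t\}.$$

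*Let $D=\|x_i-y_a\|$, where $(i,a)$ is drawn with probability $w_i\pi_{ia}$. Then*

$$\Pr[D>(1+C\varepsilon)t]\le(1+C\varepsilon)\,\mathrm{out}(t)\qquad\text{for all }t\ge t_0. \tag{4}$$

The proofs use four lemmas, which are established in Appendix B.6.

**Lemma 2 (Projections).** *There are maps $P_1,\dots,P_J$ with $m=O(\varepsilon^{-2}\log N)$, $N\le J\le CN^6$ and $\|P_j\|\le\sqrt d$ that have the following property. For any $N+1$ points, some $P_j$ changes every pairwise distance by a factor in $[1-\varepsilon,1+\varepsilon]$.*

**Lemma 3 (Variance).** *There is an absolute constant $C_0$ with the following property. If $0\le\lambda\le\mu$ has mass $\tau$ and is supported on $\{s_a>0\}$, then $\lambda/\tau$ has variance at most $(1+C_0\varepsilon)^2$.*

For $0\le\nu\le\mu$, define the *heavy slots* at level $u$ by

$$H_u(\nu)=\{a\in A:\ \nu\{s_a\ge u\}>\tau(1+u)\}.$$

This set shrinks when $u$ increases or $\nu$ decreases.

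**Lemma 4 (Few Descriptions).** *There is an input-independent family $\mathcal T$ of subsets of $A$, with $\log|\mathcal T|\le Cd\Lambda^7/\tau$, that has the following property. For every input to a pass, every $0\le\nu\le\mu$ and every $u\in\{0,\eta,\dots,1-2\eta\}$, some $T\in\mathcal T$ satisfies*

$$H_{u+2\eta}(\nu)\subseteq T\subseteq H_u(\nu).$$

**Lemma 5 (Batches).** *Let $B=8+\log(2L|\mathcal T|)$. There is a partition $A=A_1\cup\dots\cup A_L$ such that $|A_1|\le B$ and, for all $T\in\mathcal T$ and $1\le b<L$,*

$$T\cap(A_1\cup\dots\cup A_b)=\emptyset\quad\Longrightarrow\quad|T\cap A_{b+1}|\le B.$$

### B.2 Proof of Proposition 1

If $\gamma>0$, then $|\nu'|>\tau$, so $\Phi$ is defined. Linear programming duality gives

$$\Phi(y)=\min_{0\le v\le\max_i\|x_i-y\|^2}\Big(v+\frac1\tau\int(\|x-y\|^2-v)_+\,d\nu'\Big).$$

Thus $\Phi$ is jointly continuous in $y$, the tokens and $\nu'$. Since $\Phi(y)-\|y\|^2$ is convex, the minimizer is unique. It lies in the convex hull of the tokens, so it varies continuously.

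The bound $\mu_a\le\gamma\nu$ gives continuity of $\mu_a$ where the gate vanishes. Induction over the slots now proves both continuity claims. The support claim follows from step 3.

By the minimax theorem and Lemma 3,

$$\Phi(y_a)=\max_\lambda\min_y\frac1\tau\int\|x-y\|^2d\lambda\le r^2.$$

It follows that $\nu'\{\|x-y_a\|>r\}<\tau$. Otherwise a feasible $\lambda$ supported on that set would give $\Phi(y_a)>r^2$.

We claim that, once $a\in A_b$ has been processed,

$$\nu\{s_a\ge3b\eta\}\le\tau(1+3b\eta). \tag{5}$$

Before the update, $\nu'$ and $\nu$ agree on this set. If $\gamma<1$, then $|\nu'|<\tau(1+3b\eta)$, which gives (5). If $\gamma=1$, all mass of the set within distance $r$ of $y_a$ is removed, so less than $\tau$ remains. Later updates only decrease $\nu$.

Finally, consider a unit ball with center $y$ that contains a token. Apply Lemma 2 to the tokens together with $y$. The resulting $P_j$ has $h_j=0$ at every token. Choose $q\in\mathcal Z$ within $\varepsilon$ of $P_jy$. Every token in the ball satisfies $\|P_jx-q\|\le1+2\varepsilon$, so it has $s_{(j,q)}(x)=1$. By (5), the ball ends with mass at most $2\tau$. ∎

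### B.3 Proof of Proposition 2

Let $\nu_b$ be the residual after batch $b$, where $1\le b<L$. By (5) and monotonicity, $H_{3b\eta}(\nu_b)$ contains no slot of $A_1\cup\dots\cup A_b$. Lemma 4 supplies $T\in\mathcal T$ with

$$H_{(3b+2)\eta}(\nu_b)\subseteq T\subseteq H_{3b\eta}(\nu_b).$$

Hence $T$ misses the first $b$ batches, and Lemma 5 gives $|T\cap A_{b+1}|\le B$.

Suppose that $a\in A_{b+1}$ has a positive gate. Its measure $\nu'$ is at most $\nu_b$, is supported on $\{s_a\ge(3b+2)\eta\}$, and has mass greater than $\tau(1+(3b+2)\eta)$. Therefore $a\in H_{(3b+2)\eta}(\nu_b)\subseteq T$.

Every batch, including the first, thus creates at most $B$ groups. The total is at most $LB=O(d\Lambda^9/\tau)$. ∎

### B.4 Proof of Proposition 3

**Change of coordinates.** The number $g$ is the minimum, over spanning forests with at most $k$ trees, of the length of the longest edge. It is therefore continuous. The shortened coordinates are also continuous. If $x_{ie}\le x_{le}$, then

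$$\min\{x_{le}-x_{ie},10\}\le x'_{le}-x'_{ie}\le x_{le}-x_{ie}.$$

Consequently,

$$\min\{\|x_i-x_l\|,\|x'_i-x'_l\|\}<10\quad\Longrightarrow\quad x_i-x_i'=x_l-x_l'. \tag{6}$$

A group formed at radius $t_\ell$ lies within $(r+\varepsilon)t_\ell<5$ of its center in the shortened coordinates. By (6), all its tokens have the same vector $x_i-x_i'$. We add this vector to the center. This preserves all distances from the group to its center, and it is continuous wherever the group is nonzero.

Dividing by $|\omega|$ causes no discontinuity at $\omega=0$, because the resulting groups are bounded by $\omega$.

**Decay of the residual.** Fix $t=t_\ell$, so that $t\le2$. There are $k$ balls of radius $t$ that cover all but $\mathrm{out}(t)$ of the weight. By (6), the tokens of each ball are moved by a common translation, so such a cover also exists in the shortened coordinates. Proposition 1 then shows that one pass gives

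$$|\omega_{\rm new}|\le\mathrm{out}(t)+2k\tau|\omega|=\mathrm{out}(t)+\varepsilon|\omega|.$$

After all passes at this radius, $|\omega|\le\mathrm{out}(t)/(1-\varepsilon)+\theta$. Since $\sum_i(\omega_i-\theta)_+\le(|\omega|-\theta)_+$, the truncation leaves

$$|\omega|\le\frac{\mathrm{out}(t_\ell)}{1-\varepsilon}. \tag{7}$$

Each component in the definition of $g$ has diameter at most $Ng=1$. Thus $\mathrm{out}(t_{\ell^*})=0$, and the final residual is zero.

Truncation discards at most $(\ell^*+1)\theta\le\varepsilon w_i$ from token $i$. The assignment is therefore well defined and continuous, and $w_i\pi_{ia}\le\mu_a(i)/(1-\varepsilon)$.

**The tail bound.** For $t_0\le t\le t_{\ell^*}$, choose $t_\ell\in[t,(1+\varepsilon)t]$. A distance greater than $(r+\varepsilon)t_\ell$ can occur only in a group formed at a later radius. By (7), these groups have total probability at most $\mathrm{out}(t)/(1-\varepsilon)^2$. For $t>t_{\ell^*}$, no distance exceeds $(r+\varepsilon)t$. This proves (4). ∎

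### B.5 Completion of the Proof

It suffices to obtain ratio $1+C\varepsilon$ for $\varepsilon\le\varepsilon_0$, and then rescale $\varepsilon$. If $k>N$, $d>N$ or $\varepsilon<1/N$, keeping every token meets the budget. We may therefore use the rule of Section 3.2, which treats the tokens symmetrically.

**Budget.** There are $O(\Lambda)$ radii and $O(\log N)$ passes for each. Proposition 2, with $1/\tau=2k/\varepsilon$, gives $O(kd\Lambda^{11})$ groups in total.

**Cost.** Tokens in a common ball of an optimal $k$-center solution are at distance at most $2\,\mathrm{opt}_{k,\infty}$. Hence $\mathrm{opt}_{k,\infty}\ge g/2=1/(2N)$. The lower bound on the weights then gives $\mathrm{opt}_{k,p}\ge1/(4N^2)$, so $t_0\le\varepsilon\,\mathrm{opt}_{k,p}$.

For finite $p$, integrate (4) against $pt^{p-1}\,dt$:

$$\frac{\mathbb E D^p}{(1+C\varepsilon)^p}\le t_0^p+(1+C\varepsilon)\int_0^\infty pt^{p-1}\mathrm{out}(t)\,dt\le(\varepsilon^p+1+C\varepsilon)\,\mathrm{opt}_{k,p}^p.$$

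Taking $p$-th roots gives a ratio $1+O(\varepsilon)$ uniformly in $p$. For $p=\infty$, apply (4) at $t=\mathrm{opt}_{k,\infty}$.

**Smoothness.** Let $M$ be the total number of columns, and put $\xi=\varepsilon/(3M)$. On inputs with more than $k$ distinct tokens, a smooth partition of unity gives a $C^\infty$ matrix $\tilde\pi$ within $\xi$ of $\pi$ in every entry. Averaging over token permutations makes it equivariant and preserves this bound.

Choose a smooth function $\chi$ with $(t-2\xi)_+\le\chi(t)\le(t-\xi)_+$. Then $0\le\chi(\tilde\pi)\le\pi$ entrywise, and every row sum is at least $1-\varepsilon$. Normalizing the rows gives a smooth assignment bounded by $\pi/(1-\varepsilon)$. It has no new nonzero entries, and each cost grows by a factor of at most $1/(1-\varepsilon)$.

**Continuity of the output.** Consider first inputs with more than $k$ distinct tokens. The sizes are continuous. The centers are locally bounded, and they are continuous where their sizes are positive. The output is therefore continuous at these inputs.

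At any other input, the output equals the input measure. Nearby, the rule moves mass by at most $(1+C\varepsilon)\mathrm{opt}_{k,\infty}$, which tends to zero. The output is continuous there as well. ∎

### B.6 Proofs of Technical Results

**Proof of Lemma 2.** Take independent matrices with independent uniform entries $\pm1/\sqrt m$. Their Frobenius norms equal $\sqrt d$. For a fixed unit vector $v$, the Johnson–Lindenstrauss bound [21] gives

$$\Pr\big[\,|\|Pv\|-1|>\varepsilon/2\,\big]\le2e^{-c\varepsilon^2m}\le\frac1{4N^2}.$$

By Hoeffding's inequality, the fraction of the $J$ maps that fail on $v$ exceeds $1/(2N^2)$ with probability at most $e^{-J/(8N^4)}$.

The unit sphere has an $\varepsilon/(2\sqrt d)$-net of size $N^{O(d)}$. For $J=CN^6$, a union bound gives maps that satisfy the fraction bound at every net point. Each vector is then distorted by more than $\varepsilon$ under at most a $1/(2N^2)$ fraction of the maps. Since $N+1$ points determine at most $N^2$ pairs, some map works for all of them. ∎

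**Proof of Lemma 3.** Write $a=(j,q)$, and call a pair *bad* if $\kappa_j=1$ on it. By (1), every $x$ in the support of $\lambda$ satisfies $\|P_jx-q\|<1+3\varepsilon$. Its bad partners have mass at most $h_j(x)<\varepsilon\tau$.

A pair in the support that is not bad satisfies

$$\|x-x'\|\le\frac{\|P_j(x-x')\|+\varepsilon}{1-\varepsilon}\le\frac52,$$

and hence $\|x-x'\|^2\le\|P_j(x-x')\|^2+C\varepsilon$. Since $2\varepsilon\tau<\tau$, any two support points have a partner in the support that is bad for neither. The support therefore has diameter at most five.

Draw $x,x'$ independently from $\lambda/\tau$. They form a bad pair with probability at most $\varepsilon$. The variance is thus

$$\tfrac12\mathbb E\|x-x'\|^2\le\tfrac12\mathbb E\|P_j(x-x')\|^2+C\varepsilon\le\mathbb E\|P_jx-q\|^2+C\varepsilon\le(1+3\varepsilon)^2+C\varepsilon.\qquad∎$$

**Proof of Lemma 4.** We describe $T$ by two short lists of rounded tokens.

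*Sampling.* Draw $Q=\lceil CL^3/(\varepsilon\tau)\rceil$ independent tokens from $\mu$. Draw a second list of length $Q$ from $\nu$, recording a blank with probability $1-|\nu|$.

For independent, identically distributed $[0,1]$-valued variables with mean $M$ and empirical mean $\widehat M$, the Chernoff bound gives

$$|\widehat M-M|\le\frac\eta8\max\{M,\varepsilon\tau\} \tag{8}$$

except with probability $2\exp(-\eta^2\varepsilon\tau Q/192)$.

Apply this on the first list to the $JN$ functions $\kappa_j(x_i,\cdot)$. Apply it on the second list to the indicators of $\{s_a\ge v\}$, for $a\in A$ and $v\in\{0,\eta,\dots,1\}$, counting blanks as zero. There are $e^{O(L)}$ conditions, so some pair of lists satisfies all of them.

*Rounding.* Round each listed token $x$ to a point $\tilde x$ of a fixed grid, with

$$\|x-\tilde x\|\le\frac{\eta\varepsilon^2\tau}{8\sqrt d}.$$

A grid of $N^{O(d)}$ points suffices. Define $\hat h_j$ and $\hat s_a$ as before, with $\mu$ replaced by the empirical measure of the rounded first list.

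The function $\kappa_j$ is $(2\sqrt d/\varepsilon)$-Lipschitz in each argument. Every token $x$ of the second list therefore satisfies

$$|\hat h_j(\tilde x)-h_j(x)|\le\frac\eta8\max\{h_j(x),\varepsilon\tau\}+\frac{\eta\varepsilon\tau}2.$$

If $h_j(x)\le2\varepsilon\tau$, both terms inside the minimum in (1) change by at most $\eta$. If $h_j(x)>2\varepsilon\tau$, then $\hat h_j(\tilde x)>\varepsilon\tau$, and both scores vanish. In either case,

$$|\hat s_a(\tilde x)-s_a(x)|\le\eta. \tag{9}$$

*The set $T$.* Let $F_a$ be the fraction of entries of the second list that are tokens with $\hat s_a(\tilde x)\ge u+\eta$. Put

$$T=\{a:F_a>\tau(1+u+\eta)\}.$$

If $a\in H_{u+2\eta}(\nu)$, then (8) and (9) give

$$F_a>(1-\eta/8)\,\tau(1+u+2\eta)>\tau(1+u+\eta),$$

so $a\in T$. If $a\notin H_u(\nu)$, they give $F_a\le\tau(1+u)+\eta\tau/4$, so $a\notin T$.

The set $T$ is determined by $u$ and the two rounded lists. Let $\mathcal T$ consist of all sets obtained from such data. Then $\log|\mathcal T|=O(Qd\log N)=O(d\Lambda^7/\tau)$. ∎

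**Proof of Lemma 5.** Give the slots independent labels in $\{1,\dots,L\}$, with $\Pr[\text{label}\le b]=2^{b-L}$. Then $\mathbb E|A_1|\le2$, so $|A_1|\le8$ with probability at least $3/4$.

Fix $T$ and $1\le b<L$, and condition on which elements of $T$ have label at most $b+1$. Each of these has label exactly $b+1$ independently with probability $1/2$. The implication fails only if there are more than $B$ of them and all have that label. This has probability at most $2^{-B}$. A union bound over $T$ and $b$ leaves positive probability that all the requirements hold. ∎

## C Proof of Theorem 2

### C.1 Proof of Lemma 1

We have $\sum_i\delta_i=NV$ and $2\delta_i=\|x_i-\bar x\|^2+V$. These identities prove the claims about the weights. Using $\langle x_i-\bar x,\bar x\rangle=V-\delta_i$, we obtain

$$\delta_i\delta_l\langle z_i,z_l\rangle=V(\delta_i+\delta_l-V-W_{il})+(V-\delta_i)(V-\delta_l)=\delta_i\delta_l-VW_{il}.$$

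Thus $\|z_i\|=1$ and $W_{il}=N^2V\,\tilde w_i\tilde w_l(1-\langle z_i,z_l\rangle)$. The definition of $z_i$ also gives $\sum_i\tilde w_iz_i=0$.

Let $\tilde m_a$ and $c_a$ be the mass and centroid of column $a$ for the input $(z,\tilde w)$. Then

$$W_c[a,b]=N^2V\,\tilde m_a\tilde m_b(1-\langle c_a,c_b\rangle),$$

and the coarse degrees are $N^2V\tilde m_a$. The normalized adjacency matrix is therefore $\sqrt{\tilde m}\sqrt{\tilde m}^{\top}$ minus the Gram matrix of the vectors $\sqrt{\tilde m_a}\,c_a$. This Gram matrix annihilates the unit vector $\sqrt{\tilde m}$.

It follows that the coarse Laplacian spectrum consists of one zero, some ones, and the numbers $1+\sigma$, where $\sigma$ runs over the nonzero eigenvalues of $\Sigma_c=\sum_a\tilde m_ac_ac_a^\top$. The original graph has the same description with $\Sigma=\sum_i\tilde w_iz_iz_i^\top$. Now

$$\Sigma-\Sigma_c=\sum_{i,a}\tilde w_i\pi_{ia}(z_i-c_a)(z_i-c_a)^\top\succeq0.$$

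So the sorted eigenvalues of $\Sigma$ dominate those of $\Sigma_c$, and $\mathrm{SD}(\pi)=\mathrm{tr}(\Sigma-\Sigma_c)$. This is (2).

The same quantity equals $\sum_a\tilde m_a(1-\|c_a\|^2)$, which is the trace of the coarse normalized adjacency matrix. In terms of the original sizes $m_a$ and averages $y_a$, that trace is

$$\sum_a\frac{m_a(1-\|y_a\|^2)}{1-\langle y_a,\bar x\rangle}.$$

The numerators sum to $E(\pi)$, and each denominator lies in $[1-\|\bar x\|,2]$. This proves (3). ∎

### C.2 Proof of the Two Guarantees

**Part 1.** If there are at most $k$ distinct tokens, merge equal ones. Otherwise apply Theorem 1, with accuracy $\varepsilon/3$, to $(z,\tilde w)$, and use the resulting assignment to average the original tokens. Note that $z_i=z_l$ exactly when $x_i=x_l$.

By (2), $\mathrm{SD}_k=\mathrm{opt}_{k,2}(z,\tilde w)^2$ and $\mathrm{SD}(\pi)\le\mathrm{cost}_2^2$. This gives the stated ratio.

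The output is continuous wherever there are more than $k$ distinct tokens, because $\pi$ is. Near an input with between $2$ and $k$ distinct tokens, $\mathrm{SD}_k\to0$. By (3), $E(\pi)\to0$, so the output tends to the input measure. Near an input whose tokens are all equal, every average tends to that common token.

**Part 2.** We first show that

$$\mathrm{SD}_{2k}\le\Big(1-\frac{c}{d\log N}\Big)\mathrm{SD}_k. \tag{10}$$

Take a cluster of positive variance in an optimal partition of $(z,\tilde w)$. Some coordinate carries at least a $1/d$ share of its variance. Let $\xi$ be that coordinate, standardized to mean zero and variance one within the cluster. The weight bound gives $|\xi|\le\sqrt{2N}$.

The $O(\log N)$ nonempty sets $\{2^l\le\pm\xi<2^{l+1}\}$, with $l\ge-1$, carry at least $3/4$ of $\mathbb E\xi^2$. One of them, say $U$, therefore satisfies $\Pr(U)\,\mathbb E[\xi\mid U]^2\ge c/\log N$. Splitting off $U$ removes at least this fraction of the coordinate's variance. Doing so in every cluster proves (10).

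Now apply Part 1 with $2k$ in place of $k$ and $\varepsilon=c/(d\log N)$. ∎

## D Proof of Theorem 3

We use Dold's theorem [22] in the following form. If a nontrivial finite group acts freely on the spheres $S^a$ and $S^b$ with $a>b$, then there is no continuous equivariant map $S^a\to S^b$.

Suppose that $n\le N/32$ and $n\le ckd/\alpha$. Put $m=\lfloor d/2\rfloor-1\ge d/5$ and $G=2\lceil4n/m\rceil$. Then $G\le N/4$ and $G\le2+40n/d$. By the choice of the constants in the theorem, $\alpha G/k$ is as small as we wish.

**A family of inputs.** Work in $\mathbb C\times\mathbb C^m\subseteq\mathbb R^d$. Let $b_0,\dots,b_{G-1}$ be the $G$-th roots of unity. Place token $i$ in group $g(i)=i\bmod G$, so that each group has at most $2N/G$ tokens. Put $\sigma=1/(10k)$.

View a unit vector $v\in\mathbb C^{n+1}$ as the coefficients of a polynomial of degree at most $n$. Define

$$U_g=\big(v(gm+1),\dots,v(gm+m)\big),\qquad Z_i=v(i).$$

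At most $n/m\le G/8$ of the vectors $U_g$ vanish, and at most $n$ of the numbers $Z_i$ vanish. By compactness, there is $\theta>0$, independent of $v$, such that the same counts hold for those of norm below $\theta$. Set

$$u_g=\frac{U_g}{\max\{\|U_g\|,\theta\}},\qquad \xi_i=\frac{\sigma\,\overline{Z_i}}{\max\{|Z_i|,\theta\}}\,u_{g(i)},\qquad x_i(v)=\Big(\sqrt{1-\|\xi_i\|^2}\;b_{g(i)},\ \xi_i\Big).$$

These unit tokens depend continuously on $v$. They do not change when $v$ is multiplied by a unit complex number $\omega$. At least half of them have $\|\xi_i\|=\sigma$, and $\|\bar x\|\le G/N+2\sigma\le1/2$.

Each group lies within $\sigma^2$ of a planar disc of radius at most $\sigma$. Giving each group $\lfloor k/G\rfloor$ centers, and using (3), we get

$$\mathrm{opt}_{k,p}^2\le C\sigma^2G/k,\qquad \mathrm{SD}_k\le C\sigma^2G/k. \tag{11}$$

**An input on which the rule fails.** Let $\chi_g:\mathbb C\to[0,1]$ be continuous, equal to one within $2\sigma$ of $b_g$, and zero beyond distance $3\sigma$. These functions have disjoint supports. For $y=(y_0,y')$, define

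$$\zeta_v(y)=\frac{\sum_g\chi_g(y_0)\langle u_g,y'\rangle}{1+\|y\|},$$

where the Hermitian product is linear in its first argument. This function is bounded and continuous in $y$, and it is continuous in $v$ uniformly in $y$. It also satisfies $\zeta_{\omega v}=\omega\zeta_v$.

Let $R_v$ be the output of the rule on $x(v)$. The functions

$$F_t(v)=\int\zeta_v^t\,dR_v,\qquad t=1,\dots,n,$$

are continuous and satisfy $F_t(\omega v)=\omega^tF_t(v)$.

If they had no common zero, normalizing $(F_1,\dots,F_n)$ would give an equivariant map $S^{2n+1}\to S^{2n-1}$. The roots of unity of any prime order greater than $n$ act freely on both spheres, which contradicts Dold's theorem. Fix a common zero $v$.

The function $\zeta_v$ takes at most $n$ distinct nonzero values on the support of $R_v$. The equations $F_t(v)=0$ form a Vandermonde system for the masses of these values, which forces all those masses to vanish. Hence $\zeta_v=0$ at every output token.

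Now take a token with $\|\xi_i\|=\sigma$, and suppose that an output token $y$ has $\|y-x_i\|<\sigma$. Then $|y_0-b_{g(i)}|\le2\sigma$, so $\zeta_v(y)=0$ gives $\langle u_{g(i)},y'\rangle=0$. But $\xi_i$ is a complex multiple of $u_{g(i)}$, so $\|y'-\xi_i\|\ge\sigma$. This is a contradiction.

At least half of the tokens are therefore at distance at least $\sigma$ from every output token. It follows that $\mathrm{cost}_p\ge\sigma/2$ for every $p$. For a merging rule, (3) also gives $\mathrm{SD}(\pi)\ge\sigma^2/4$. Since $\alpha G/k$ is small, these bounds and (11) contradict either assumed guarantee. ∎
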